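\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\loss}{\mathrm{loss}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{One-bit feedback approaches optimal regret root-exponentially in the followers' memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandits with $[0,1]$-valued rewards in which a follower at each arm reports one bit per pull and retains $m$ bits between pulls. We ask how close the regret can come to the optimal regret with full observations. For rewards with bounded densities, we prove that the best possible asymptotic ratio is $1+\exp(-(4\pi+o(1))\sqrt{m/\log_2 m})$. The lower bound covers all coding schemes and all consistent arm policies, and an explicit scheme attains it. If followers can also read a global clock, the ratio becomes $1+4^{-m+o(m)}$.
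\end{abstract}

\section{Introduction}

In many uses of the multi-armed bandit (MAB) model, rewards are measured by small devices and decisions are made elsewhere. Vial, Shakkottai, and Srikant \cite{vss} model this with a leader and $K$ followers, one per arm. The leader names an arm. The follower at that arm observes a reward in $[0,1]$ and answers with one bit, which may depend on all the rewards it has seen. They prove that a class of upper confidence bound (UCB) policies, including \texttt{UCB1} and \texttt{KL-UCB}, can be adapted to this feedback with no asymptotic increase in regret.

The regret constants of these UCB policies depend only on the arm means. They can therefore also be matched by randomized followers with no memory, which replace a reward $X$ by a Bernoulli$(X)$ bit as in \cite{ag}. The best regret with full observations is smaller. It is $(C^*(\nu)+o(1))\log n$, where $n$ is the horizon and the Burnetas--Katehakis constant $C^*(\nu)$ depends on the whole reward distributions \cite{bk,ht10}. For uniform suboptimal arms and a small gap, for example, the \texttt{KL-UCB} constant is about $3C^*(\nu)$.

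This leads us to ask how far the guarantee of \cite{vss} can be pushed toward $C^*(\nu)$. We find that the limiting resource is the followers' record of their past rewards, and we determine how large that record has to be.

\subsection{Our contributions}

Suppose that each follower keeps $m$ bits between pulls. Let $1+\epsilon_m$ be the smallest asymptotic ratio of regret to $C^*(\nu)\log n$ that a consistent policy can guarantee when reward densities are bounded by a fixed constant. As in the coding scheme of \cite{vss}, a follower may use its own pull count but not the global time. Our main result (Theorem \ref{thmMain}) is
\begin{equation}\label{eqMain}
\epsilon_m=\exp\Big(-(4\pi+o(1))\sqrt{m/\log_2 m}\Big),\qquad m\to\infty .
\end{equation}
So one-bit feedback comes arbitrarily close to the optimal constant, but no finite memory attains it on all instances. Equivalently, the memory that is necessary and sufficient for a ratio of $1+\epsilon$ is
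\[
\frac{1+o(1)}{8\pi^2}\,\log^2(1/\epsilon)\,\log_2\log(1/\epsilon)\quad\text{bits}.
\]
Longer messages of any fixed length leave \eqref{eqMain} unchanged (Remark \ref{remBits}).

The formal model of \cite{vss} also lets messages depend on the global time, although their scheme does not use it. With bounded memory this matters, because the leader can pass instructions to a follower through the times at which it pulls. We show that the excess ratio then lies between constant multiples of $4^{-m}$ and $m^24^{-m}$ (Theorem \ref{thmClock}). A clock thus reduces the required memory to roughly its square root.

\subsection{Related work}

The closest work is \cite{vss}. Later papers recover the unquantized regret up to constant factors with a few bits per pull \cite{hyf,mhp}. Lau et al.\ \cite{lmjs} study minimax rates for linear bandits when the encoder sends one bit per batch and forgets between batches. Limits on the memory of the decision maker are studied in, e.g., \cite{hlzh}. Here the decision maker is unrestricted. We know of no earlier bound that relates encoder memory to the optimal regret constant.

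With full observations, Honda and Takemura \cite{ht11} show that a policy using $d$ real-valued empirical moments approaches $C^*(\nu)$ as $d\to\infty$. Baudry et al.\ \cite{bpdm} reduce the time and memory used by optimal policies. We share with \cite{ht11} the idea of replacing the empirical distribution by finitely many additive statistics. In addition, we count bits, obtain the rate of convergence, and prove a converse over all encoders.

Finite-state models of inference go back to Hellman and Cover \cite{hc}. The information lost by quantizing individual samples is studied in \cite{poor,bnop,kd}, and the lower bound in Theorem \ref{thmClock} is an instance of the inverse-square law familiar from \cite{poor}.

We borrow several tools. Our registers are randomized sigma-delta modulators \cite{iym}, and our index is a confidence bound obtained by betting \cite{wr}. The change of measure follows \cite{lr,gms}. Geometrically spaced nodes come from Newman's work on rational approximation \cite{newman}, and our bit allocation follows the entropy calculation for analytic functions in \cite{kt}. The policy that uses a clock selects experiments in the manner of Chernoff \cite{chernoff}.

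\section{Preliminaries}

\subsection{Formal definition of the setting}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. Logarithms are natural unless marked otherwise. An \emph{instance} is a vector $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$ whose largest mean is unique and less than $1$. In the analysis the best arm is labeled $1$, the means are $\mu_k$, and $\Delta_k=\mu_1-\mu_k$. The rewards $X_{k,s}\sim\nu_k$ are independent.

An \emph{$m$-bit follower} has a state in a set of size $2^m$, with a fixed initial value. At each time $t$:
\begin{itemize}
\item The leader selects an arm $A_t=k$, using past messages and its own randomness.
\item If this is the $s$-th pull of $k$, follower $k$ observes $X_{k,s}$. It applies a Markov kernel to its state and this reward, which produces its next state and a one-bit message. The other followers do nothing.
\end{itemize}
A follower is \emph{local} if its kernel depends only on $k$ and $s$, and \emph{clocked} if the kernel may also depend on $t$. Only the state carried between pulls counts as memory.

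A \emph{policy} consists of a message policy (the kernels) and an arm policy (the leader's rule). Its regret is $R_n(\nu)=\sum_{k\ge2}\Delta_k\E T_k(n)$, where $T_k(n)$ counts the pulls of $k$ up to time $n$. It is \emph{consistent} if $R_n(\nu)=o(n^a)$ for every instance and every $a>0$.

We write $\rnd(x)$ for unbiased rounding: it takes values in $\{\lfloor x\rfloor,\lceil x\rceil\}$, has mean $x$, and uses fresh randomness each time.

\subsection{The optimal regret constant}

For a distribution $P$ on $[0,1]$ with mean below $\mu<1$, let $\Kinf(P,\mu)$ be the infimum of $\KL(P,Q)$ over distributions $Q$ on $[0,1]$ with mean at least $\mu$. The optimal constant with full observations is
\[
C^*(\nu)=\sum_{k\ge2}\frac{\Delta_k}{\Kinf(\nu_k,\mu_1)} .
\]
The dual formula of Honda and Takemura (Proposition \ref{propDual}) can be written as
\begin{equation}\label{eqDual}
\Kinf(P,\mu)=\max_{0\le w\le1}H_{P,\mu}(w),\qquad H_{P,\mu}(w)=\E_{X\sim P}\log\frac{1-wX}{1-w\mu}.
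\end{equation}

\begin{defn}
Fix $\rho\ge2$, and let $\mathcal I_\rho$ be the set of instances in which every $\nu_k$ has a density bounded by $\rho$. Define
\[
\epsilon_m=\inf\ \sup_{\nu\in\mathcal I_\rho}\ \limsup_{n\to\infty}\frac{R_n(\nu)}{C^*(\nu)\log n}-1,
\]
where the infimum is over consistent policies with local $m$-bit followers. Define $\epsilon_m^{\rm clock}$ in the same way with clocked followers.
\end{defn}

On $\mathcal I_\rho$ we have $\mu_1\le1-1/(2\rho)$, but the gaps may be arbitrarily small. The next result shows that errors proportional to $w^2$ are small relative to $\Kinf$, whatever the gap.

\begin{prop}\label{propBet}
Let $P$ have density at most $\rho$ and mean below $\mu\le1-1/(2\rho)$. For any $0<\theta<1/(2\rho)$, there is $w\in(0,1-\theta]$ such that
\[
H_{P,\mu}(w)\ge(1-2\rho\theta)\Kinf(P,\mu),\qquad w^2\le24\rho^2H_{P,\mu}(w).
\]
\end{prop}
\begin{proof}
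See Appendix \ref{appBet}.
\end{proof}

\section{Algorithm}\label{secAlg}

\subsection{Message policy}

By \eqref{eqDual}, the leader would like to know $\sum_s\log(1-wX_{k,s})$. The right value of $w$ depends on $\mu_1$, which follower $k$ does not know. The follower must therefore serve all $w$ at once. It treats rewards in two ways:
\begin{itemize}
\item Rewards very close to $1$ are rare, so it forwards them individually.
\item For the other rewards, it expands $\log(1-wx)$ in features that do not depend on $w$ and accumulates each feature in a register. It transmits the high-order part of each register and keeps the remainder.
\end{itemize}

\subsubsection{Formal definition}

The policy has one parameter, a large integer $\ell$. Set $y_0=1/(\ell\log\ell)$ and $B=7\ell^2$.

\begin{prop}\label{propFeatures}
There are $D=O(\ell\log\ell)$ functions $\phi_i:[0,1-y_0]\to[-1,1]$, positive integers $N_i$, coefficients $a_i(w)$, and a number $\gamma\le e^{-2\ell+o(\ell)}$ such that, for all $w\in(0,1)$ and $x\in[0,1-y_0]$,
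\begin{gather}
\Big|\log(1-wx)-\sum_{i}a_i(w)\phi_i(x)\Big|\le\gamma w^2,\qquad \sum_i\frac{a_i(w)^2}{N_i^2}\le\gamma w^2,\label{eqApprox}\\
\sum_i\log N_i\le(1+o(1))\frac{\ell^2\log\ell}{2\pi^2}.\label{eqSize}
\end{gather}
\end{prop}
\begin{proof}
The features are $x$, a constant, and sines and cosines of multiples of $\log(1-x)$. See Appendix \ref{appFeatures}.
\end{proof}

The follower groups its pulls into blocks of length $B$. It stores its position in the block, integer registers $r_1,\dots,r_D$, a list with $\ell$ slots, a counter, and an outgoing packet of $B$ bits. All start at zero or empty. On observing a reward $X$, it sends the next bit of the packet and performs the first applicable step below. This also defines a surrogate reward $\tilde X$.
\begin{enumerate}
\item If $X\le1-y_0$, add $\xi_i=\rnd(N_i\phi_i(X))$ to $r_i$ for each $i$. Here $\tilde X=X$.
\item If the list has a free slot, store $\tilde X=2^{-6\ell}\rnd(2^{6\ell}X)$ in it.
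\item Otherwise, add $\tilde X=\rnd(X)\in\{0,1\}$ to the counter.
\end{enumerate}
At the end of a block, it computes the \emph{carries} $q_i=\lfloor r_i/N_i\rfloor$ and replaces $r_i$ by $r_i-q_iN_i$. It writes the carries, the list, and the counter into the packet, and then clears the list and the counter.

Each $r_i$ stays in $[-BN_i,(B+1)N_i)$, so $|q_i|\le B$. The packet therefore needs $\ell(6\ell+1)+O(D\log B)$ bits, which is at most $B$ for large $\ell$. The total memory is
\begin{equation}\label{eqMemory}
\sum_i\log_2N_i+O(\ell^2)\le(1+o(1))\frac{\ell^2\log_2\ell}{2\pi^2}\quad\text{bits}.
\end{equation}
The kernel is the same at every pull and does not depend on $\rho$ or $K$.

\subsection{Arm policy}

After $(b+1)B$ pulls of arm $k$, the leader holds $b$ packets. Let $\bar q_i$ and $\bar c$ be the totals of their carries and counters. The leader computes
\[
\hat G_{k,b}(w)=\sum_i\big(a_i(w)\bar q_i-|a_i(w)|\big)+\sum_{\text{listed }\tilde X}\log(1-w\tilde X)+\bar c\log(1-w)-2bB\gamma w^2 .
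\]
Let $w_1,w_2,\dots$ enumerate the rationals in $(0,1)$, and let $f(t)=1+t\log^2t$. Define the indices $U_{k,0}(t)=\infty$ and
\begin{equation}\label{eqIndex}
U_{k,b}(t)=\min_{j\le b}\frac1{w_j}\left[1-\exp\left(\frac{\hat G_{k,b}(w_j)-\log(2^jf(t))}{bB}\right)\right].
\end{equation}
At time $t$ the leader pulls an arm with the largest index, using for each arm all the packets received so far.

\section{Results}

\subsection{Matching bounds for local followers}

We begin with the regret of the policy just defined.

\begin{lem}\label{lemUpper}
For all large $\ell$, the policy of Section \ref{secAlg} is consistent, and
\[
\sup_{\nu\in\mathcal I_\rho}\limsup_{n\to\infty}\frac{R_n(\nu)}{C^*(\nu)\log n}\le1+e^{-2\ell+o(\ell)} .
\]
\end{lem}
\begin{proof}[Proof sketch]
The remainders left in the registers cause an error that does not grow with the number of pulls. The rounding errors have size about $we^{-\ell}$ and mean zero, so they cost only about $w^2e^{-2\ell}$ per pull. By Proposition \ref{propBet}, this is a fraction of about $e^{-2\ell}$ of $\Kinf(\nu_k,\mu_1)$. Appendix \ref{appUpper} has the full proof.
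\end{proof}

The next lemma shows that the memory in \eqref{eqMemory} cannot be reduced, whatever the followers and the leader do.

\begin{lem}\label{lemLower}
Fix $\eta\in(0,1)$. For all large integers $\ell$, every consistent policy with local followers of $m\le(1-\eta)\ell^2\log_2(\ell)/(2\pi^2)$ bits has an instance $\nu\in\mathcal I_2$ with
\[
\limsup_{n\to\infty}\frac{R_n(\nu)}{C^*(\nu)\log n}\ge1+\ell^{-4}e^{-2\ell}.
\]
\end{lem}
\begin{proof}[Proof sketch]
We fix the suboptimal arms and let $\mu_1$ take one of $d\approx\ell\log(\ell)/\pi^2$ values. Each value calls for a different log-likelihood ratio. A local follower cannot tell which one matters, so it must preserve all $d$ to accuracy about $e^{-\ell}$. A Cauchy determinant shows that, over a block of $\ell^2$ rewards, this takes about $\ell^2\log_2(\ell)/(2\pi^2)$ bits. Only $\ell^2$ bits are transmitted during the block, so almost all of this information must be in the follower's state when the block ends. Appendix \ref{appLower} has the full proof.
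\end{proof}

\begin{rem}\label{remBits}
The proof of Lemma \ref{lemLower} also covers messages of any fixed length, since a block then still transmits $O(\ell^2)$ bits. It covers a random seed shared by all agents as well: include the seed in the $\sigma$-field $\mathcal F_0$ of Appendix \ref{appLower}.
\end{rem}

The two lemmas give \eqref{eqMain}.

\begin{thm}[Main result]\label{thmMain}
For every $K\ge2$ and $\rho\ge2$,
\[
\lim_{m\to\infty}\frac{\log(1/\epsilon_m)}{\sqrt{m/\log_2m}}=4\pi .
\]
\end{thm}
\begin{proof}
Take $\ell=\lceil c\sqrt{m/\log_2m}\rceil$, so that $\ell^2\log_2(\ell)/(2\pi^2)=(1+o(1))(c/2\pi)^2m$. If $c<2\pi$, then \eqref{eqMemory} and Lemma \ref{lemUpper} give $\epsilon_m\le e^{-2\ell+o(\ell)}$. If $c>2\pi$, then Lemma \ref{lemLower} and $\mathcal I_2\subset\mathcal I_\rho$ give $\epsilon_m\ge e^{-2\ell-o(\ell)}$. Now let $c\to2\pi$ from each side.
\end{proof}

\begin{rem}
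The factor $\log_2m$ reflects the limited message rate. Forwarding one reward takes order $\ell$ bits, so only about a $1/\ell$ fraction of rewards can be forwarded. The registers must then cover about $\log\ell$ scales of $1-x$, at a cost of order $\ell^2$ bits per scale. The lower-order terms in our bounds vanish slowly, and we make no claim about small $m$.
\end{rem}

\subsection{Bounds for followers with a global clock}

A clock removes the obstacle in Lemma \ref{lemLower}. Each value of $w$ can be assigned its own time slots, and the leader can wait for the slot it wants. A single register is then enough.

\begin{thm}\label{thmClock}
There is a constant $C_\rho$ such that, for all large $m$,
\[
4^{-m}/1536\le\epsilon_m^{\rm clock}\le C_\rho\,m^24^{-m}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{appClock}.
\end{proof}

We do not know whether the factor $m^2$ can be removed.

\begin{thebibliography}{99}\small
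\bibitem{ag} S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{bpdm} D. Baudry, F. Pesquerel, R. Degenne, and O.-A. Maillard. Fast asymptotically optimal algorithms for non-parametric stochastic bandits. \emph{NeurIPS}, 2023.
\bibitem{bnop} A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031.
\bibitem{bk} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 17, 1996.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30, 1959.
\bibitem{gms} A. Garivier, P. M\'enard, and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{hyf} O. Hanna, L. Yang, and C. Fragouli. Solving multi-arm bandit using a few bits of communication. arXiv:2111.06067.
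\bibitem{hc} M. Hellman and T. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{ht10} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
\bibitem{ht11} J. Honda and A. Takemura. Stochastic bandit based on empirical moments. arXiv:1105.2879.
\bibitem{hlzh} R. Huang, Z. Lyu, X. Zhu, and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.
\bibitem{iym} H. Inose, Y. Yasuda, and J. Murakami. A telemetering system by code modulation: $\Delta$-$\Sigma$ modulation. \emph{IRE Trans. Space Electron. Telemetry}, 8, 1962.
\bibitem{kd} A. Kipnis and J. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.
\bibitem{kt} A. Kolmogorov and V. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
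\bibitem{lr} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{lmjs} I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976.
\bibitem{mhp} A. Mitra, H. Hassani, and G. Pappas. Linear stochastic bandits over a bit-constrained channel. arXiv:2203.01198.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{poor} H. V. Poor. Fine quantization in signal detection and estimation. \emph{IEEE Trans. Inform. Theory}, 34, 1988.
\bibitem{vss} D. Vial, S. Shakkottai, and R. Srikant. One-bit feedback is sufficient for upper confidence bound policies. arXiv:2012.02876.
\bibitem{wr} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
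\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lemUpper}}\label{appUpper}

Run each follower on its entire reward sequence. Give a reward the \emph{score} $\sum_ia_i(w)\xi_i/N_i$ if it is handled by step 1, and $\log(1-w\tilde X)$ otherwise. Let $G_{k,b}(w)$ be the total score of block $b$ minus $2B\gamma w^2$. Scores do not involve the contents of the registers, and the list is cleared after each block. So for fixed $k$ and $w$, the $G_{k,b}(w)$ are bounded and i.i.d. Since $0\le r_i<N_i$ between blocks,
\begin{equation}\label{eqTrack}
0\le\sum_{b'\le b}G_{k,b'}(w)-\hat G_{k,b}(w)\le2\sum_i|a_i(w)| .
\end{equation}

Condition on the rewards and surrogates of a block. By \eqref{eqApprox} and Hoeffding's lemma, a step-1 score has mean at least $\log(1-wX)-\gamma w^2$, and its exponential has mean at most $(1-wX)e^{9\gamma w^2/8}$. These scores are conditionally independent. Moreover, each surrogate has mean $\mu_k$ given everything that precedes its reward. Hence
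\begin{equation}\label{eqMgf}
\E e^{G_{k,1}(w)}\le\E\prod_{s=1}^B(1-w\tilde X_{k,s})=(1-w\mu_k)^B
\end{equation}
and
\begin{equation}\label{eqDrift}
\frac{\E G_{k,1}(w)}B-\log(1-w\mu_1)\ge\Gamma_k(w):=\frac1B\sum_{s=1}^B\E\log\frac{1-w\tilde X_{k,s}}{1-w\mu_1}-3\gamma w^2 .
\end{equation}

By \eqref{eqIndex}, $U_{k,b}(t)<\mu_1$ if and only if some $j\le b$ satisfies
\begin{equation}\label{eqReject}
\hat G_{k,b}(w_j)-bB\log(1-w_j\mu_1)>\log(2^jf(t)).
\end{equation}
For $k=1$, we combine \eqref{eqTrack}, \eqref{eqMgf}, Ville's inequality, and a union bound over $j$ to get $\P(\exists b:U_{1,b}(t)<\mu_1)\le1/f(t)$. If arm $k\ge2$ is pulled, then either the index of arm $1$ is below $\mu_1$ or the index of arm $k$ is at least $\mu_1$. Indices increase with $t$, so
\[
\E T_k(n)\le\sum_{t\ge1}\frac1{f(t)}+2B+B\sum_{b\ge1}\P(U_{k,b}(n)\ge\mu_1).
\]
The first sum is finite. Fix $j$ with $\Gamma_k(w_j)>0$, and fix $\eta\in(0,1)$. Suppose that $b\ge j$ and
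\[
(1-\eta)bB\,\Gamma_k(w_j)>\log(2^jf(n))+2\sum_i|a_i(w_j)| .
\]
Then \eqref{eqTrack}, \eqref{eqDrift}, \eqref{eqReject}, and Hoeffding's inequality give $\P(U_{k,b}(n)\ge\mu_1)\le e^{-cb}$, with $c>0$ independent of $b$ and $n$. We sum over $b$, let $n\to\infty$ and then $\eta\to0$, and use the continuity of $\Gamma_k$. This yields
\begin{equation}\label{eqPulls}
\limsup_{n\to\infty}\frac{\E T_k(n)}{\log n}\le\frac1{\Gamma_k(w)}\qquad\text{for all }w\in(0,1)\text{ with }\Gamma_k(w)>0 .
\end{equation}
On every instance $\Gamma_k(w)=w\Delta_k+O(w^2)$ as $w\to0$, so the policy is consistent.

Now let $\nu\in\mathcal I_\rho$. For large $\ell$, the probability that step 3 is used in a block is at most
\[
\binom B\ell(\rho y_0)^\ell\le(7e\rho/\log\ell)^\ell\le e^{-4\ell}.
\]
Thus $\E|\tilde X_{k,s}-X_{k,s}|\le2^{-6\ell}+e^{-4\ell}\le2e^{-4\ell}$. Choose $w$ by Proposition \ref{propBet} with $\theta=e^{-2\ell}$. The function $\log(1-wx)+wx$ is $w^2e^{2\ell}$-Lipschitz on $[0,1]$, and $\E\tilde X_{k,s}=\E X_{k,s}$. Therefore
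\begin{align*}
\Gamma_k(w)&\ge H_{\nu_k,\mu_1}(w)-(3\gamma+2e^{-2\ell})w^2\\
&\ge\big(1-24\rho^2(3\gamma+2e^{-2\ell})\big)(1-2\rho e^{-2\ell})\,\Kinf(\nu_k,\mu_1).
\end{align*}
Substituting this into \eqref{eqPulls} proves the lemma.

\section{Proof of Lemma \ref{lemLower}}\label{appLower}

\subsection{The instances}

Set
\[
L=\log\ell-4\log\log\ell,\quad h=\frac{\pi^2}\ell,\quad d=\lfloor L/h\rfloor,\quad r=\ell^2,\quad\delta=e^{-\ell},
\]
and let $u_j=e^{-jh}/2$ for $j\in[d]$. Write $Y=1-X$. Let $P$ be the reward distribution under which $Y$ has density $L^{-2}$ on $[0,1/2)$ and $2-L^{-2}$ on $[1/2,1]$. Define $Q_j$ by
\[
\frac{dQ_j}{dP}=\frac1{z_j(u_j+Y)},\qquad z_j=\E_P\frac1{u_j+Y},
\]
and put $\kappa_j=\KL(P,Q_j)$.

The event $Y<1/2$ contributes at most $(L+1)/L^2=o(1)$ to $z_j$. Its complement contributes between $2/3-o(1)$ and $2$. So for large $\ell$ we have $z_j\le3$ and $dP/dQ_j\le e^2$, and $Q_j(Y\ge1/2)\to1$ uniformly in $j$. Since $dQ_j/dP$ is strictly increasing in $X$,
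\[
1/4<\E_PX<\E_{Q_j}X<3/4 .
\]

Taking $w=1/(1+u_j)$ in \eqref{eqDual} gives $\Kinf(P,\mu)\ge\E_P\log\frac{u_j+Y}{u_j+1-\mu}$. The right side tends to $\kappa_j$ as $\mu\uparrow\E_{Q_j}X$, because $u_j+\E_{Q_j}Y=1/z_j$. We can therefore choose $\mu^j\in(\E_PX,\E_{Q_j}X)$ with
\begin{equation}\label{eqMuj}
\Kinf(P,\mu^j)\ge(1-e^{-3\ell})\kappa_j .
\end{equation}
In the instance $\nu^j$, arm $1$ is uniform on $[\mu^j-1/4,\mu^j+1/4]$ and all other arms have law $P$. Thus $\nu^j\in\mathcal I_2$.

\subsection{The information lost in one block}

For $r$ independent rewards from $P$, let $\Lambda\in\R^d$ be the vector of log-likelihood ratios
\[
\Lambda_j=\sum_{s=1}^r\log\big(z_j(u_j+Y_s)\big).
\]

\begin{prop}\label{propBall}
There is an event $\mathcal E$ with $\P(\mathcal E)\to1$ as $\ell\to\infty$ such that
\[
\sup_{v\in\R^d}\P(\mathcal E,\ \|\Lambda-v\|_\infty\le\delta)\le\exp\Big(-(1-o(1))\frac{\ell^2\log\ell}{2\pi^2}\Big).
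\]
\end{prop}
\begin{proof}
The intervals $J_i=[e^{-h/2}u_i,u_i]$, $i\in[d]$, are disjoint subsets of $(0,1/2)$, and $|J_i|\ge u_ih/4\ge e^{-L}h/8$. Let $\mathcal E$ be the event that each of them contains some $Y_s$. Since $rL^{-2}|J_i|\ge\log^2\ell$, we have $\P(\mathcal E^C)\le de^{-\log^2\ell}\to0$.

On $\mathcal E$, condition on which interval (if any) contains each $Y_s$. Condition also on the values of all samples except the first in each interval. The remaining samples $y_1,\dots,y_d$ are then independent and uniform on $J_1,\dots,J_d$. Up to a constant vector, $\Lambda$ equals $\Psi(y)$, where $\Psi_j(y)=\sum_i\log(u_j+y_i)$.

The map $\Psi$ is injective on $\prod_iJ_i$. Indeed, $\Psi(y)$ gives the values of the monic polynomial $\prod_i(u+y_i)$ at $d$ points, and hence its roots. By Cauchy's determinant formula,
\[
|\det\Psi'(y)|=\frac{\prod_{i<j}(u_i-u_j)(y_i-y_j)}{\prod_{i,j}(u_j+y_i)} .
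\]
In the denominator we use $y_i\le u_i$. For $j=i+a$ with $a\ge1$, concavity of $1-e^{-x}$ gives
\[
y_i-y_j\ge u_ie^{-h/2}\big(1-e^{-(a-1/2)h}\big)\ge e^{-h/2}\Big(1-\frac1{2a}\Big)(u_i-u_j)\ge e^{-h/2-1/a}(u_i-u_j).
\]
Also, $(u_i+u_j)/(u_i-u_j)=\coth(ah/2)$, and
\[
\sum_{a\ge1}\log\coth(ah/2)\le\frac1h\int_0^\infty\log\coth(x/2)\,dx=\frac{\pi^2}{4h}=\frac\ell4 .
\]
Each value of $a$ occurs for at most $d$ pairs, so
\begin{align*}
|\det\Psi'(y)|\prod_i|J_i|&\ge\Big(\frac h8\Big)^d\exp\Big(-d\sum_{a=1}^d\Big[\frac h2+\frac1a+2\log\coth\frac{ah}2\Big]\Big)\\
&\ge\exp\big(-d(\ell/2+O(\log\ell))\big).
\end{align*}
By the change of variables formula, the conditional density of $\Lambda$ is at most $\exp(d(\ell/2+O(\log\ell)))$. The cube has volume $(2e^{-\ell})^d$, and $d=(1+o(1))\ell\log(\ell)/\pi^2$. Multiplying the density bound by the volume proves the claim.
\end{proof}

Consider any Markov kernel that maps the $r$ rewards to an output $V$ with at most $2^{m+r}$ values. Let $P^V$ and $Q_j^V$ be the laws of $V$ when the rewards are drawn from $P$ and $Q_j$. These laws have the same support, on which we set $\lambda_j(v)=\log(P^V(v)/Q_j^V(v))$. Define
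\[
\loss_j=r\kappa_j-\KL(P^V,Q_j^V)=\E_P[\Lambda_j-\lambda_j(V)]\in[0,r\kappa_j].
\]
Since $\E_Pe^{-\Lambda_j+\lambda_j(V)}=\E_{Q_j}e^{\lambda_j(V)}=1$, we can write
\begin{equation}\label{eqPsi}
\loss_j=\E_P\,\psi(\Lambda_j-\lambda_j(V)),\qquad\psi(x)=e^{-x}-1+x .
\end{equation}
The function $\psi$ is nonnegative, and $\psi(x)\ge\delta^2/3$ whenever $|x|\ge\delta$ and $\delta\le1$. Apply Proposition \ref{propBall} to each possible value of the vector $\lambda(V)$. The assumption on $m$ and the fact that $r=o(\ell^2\log\ell)$ give $\P(\|\Lambda-\lambda(V)\|_\infty\le\delta)=o(1)$, uniformly over kernels. So for large $\ell$, every such kernel satisfies
\begin{equation}\label{eqLoss}
\sum_{j=1}^d\loss_j\ge\delta^2/4 .
\end{equation}

\subsection{From lost information to regret}

Now $\ell$ is fixed and $n\to\infty$. Fix $k\ge2$, and run follower $k$ on its entire reward sequence; this is possible because it is local. Let $V_i$ consist of its messages in the $i$-th block of $r$ pulls and its state at the end of that block. Let $\mathcal F_0$ be generated by the leader's randomness and by the rewards and randomness of the other followers. Put $\mathcal F_i=\sigma(\mathcal F_0,V_1,\dots,V_i)$.

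Given $\mathcal F_{i-1}$, the variable $V_i$ is obtained from $r$ fresh rewards by a kernel of the kind just considered. This kernel is determined by $i$ and the state at the start of the block. Denote its losses by $\loss_{i,j}$. The number $N=\lceil T_k(n)/r\rceil$ is a bounded stopping time for $(\mathcal F_i)$, and $T_k(n)$ is $\mathcal F_N$-measurable.

Let $\P_j$ be the law under $\nu^j$. Let $\P_j'$ be the law when arm $k$ is changed to $Q_j$, which makes it the unique best arm. Consistency and Markov's inequality give
\begin{equation}\label{eqCons}
\P_j(T_k(n)\le n/2)\to1,\qquad\P_j'(T_k(n)\le n/2)\le n^{-1+o(1)} .
\end{equation}
By the chain rule and Proposition \ref{propStandard}(c),
\begin{equation}\label{eqChain}
\E_j\sum_{i=1}^N(r\kappa_j-\loss_{i,j})=\KL\big(\P_j|_{\mathcal F_N},\P_j'|_{\mathcal F_N}\big)\ge(1-o(1))\log n .
\end{equation}

The law of $N$ depends on $j$, so we cannot yet apply \eqref{eqLoss}. Let $b=\lfloor\log(n)/(4r)\rfloor$. On $\mathcal F_b$ we have $d\P_j/d\P_j'\le e^{2rb}\le\sqrt n$. Hence $\P_j(N<b)\le\sqrt n\,\P_j'(N<b)\to0$ by \eqref{eqCons}. The losses are nonnegative and bounded, and $rN\le T_k(n)+r$. So \eqref{eqChain} implies
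\[
\kappa_j\E_jT_k(n)\ge(1-o(1))\log n+\E_j\sum_{i=1}^b\loss_{i,j}.
\]
The last expectation involves only the states of follower $k$ when its rewards come from $P$. These states have the same law in all the instances $\nu^j$. We may therefore sum over $j$ inside the expectation and use \eqref{eqLoss}:
\[
\frac1d\sum_{j=1}^d\kappa_j\E_jT_k(n)\ge\Big(1+\frac{\delta^2}{16rd}-o(1)\Big)\log n .
\]
Averaging over $k\ge2$ and using \eqref{eqMuj},
\[
\liminf_{n\to\infty}\frac1d\sum_{j=1}^d\frac{R_n(\nu^j)}{C^*(\nu^j)\log n}\ge(1-e^{-3\ell})\Big(1+\frac{e^{-2\ell}}{16rd}\Big).
\]
Since $rd=O(\ell^3\log\ell)$, the right side is at least $1+\ell^{-4}e^{-2\ell}$ for large $\ell$. One of the $d$ instances therefore satisfies the lemma.

\section{Proof of Theorem \ref{thmClock}}\label{appClock}

\subsection{Lower bound}

Let $P$ be uniform on $[0,1]$, and define $Q$ by $dQ/dP=1/((1+Y)\log2)$, where $Y=1-X$. Then $\E_QX=2-1/\log2\in(1/2,3/4)$ and $\kappa:=\KL(P,Q)<1$. Give arms $2,\dots,K$ the law $P$. Let arm $1$ be uniform on an interval of length $1/2$ with mean $\mu_1\in(1/2,\E_QX)$.

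The log-likelihood ratio $\log(dP/dQ)$ of one reward has density at most $2$ under $P$. With $\delta=2^{-m-4}$, it is therefore within $\delta$ of a given set of $2^{m+1}$ points with probability at most $1/2$. By the identity \eqref{eqPsi}, every kernel with $2^{m+1}$ outputs loses at least $\delta^2/6$.

Fix $k\ge2$ and add the states of follower $k$ to the history of pulls and messages. Given this history, each pull of $k$ applies such a kernel to a fresh reward. Changing arm $k$ to $Q$ and arguing as in \eqref{eqCons} and \eqref{eqChain} gives
\[
(\kappa-\delta^2/6)\,\E T_k(n)\ge(1-o(1))\log n .
\]
As in the derivation of \eqref{eqMuj}, $\Kinf(P,\mu_1)\ge\kappa-o(1)$ as $\mu_1\uparrow\E_QX$. Hence $\epsilon_m^{\rm clock}\ge\delta^2/(6\kappa)\ge4^{-m}/1536$.

\subsection{Upper bound}

\paragraph{Message policy.}
Put $N=2^m$, $\theta=4^{-m}$, and $c=\log(1/\theta)$. Let $w_1,w_2,\dots$ enumerate the rationals in $(0,1-\theta]$, and let $c_j=-\log(1-w_j)$. Then $c_j\le c$, and $c_j\le2cw_j$ by convexity.

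The \emph{mode} of time $t$ is the largest $j$ such that $2^j$ divides $t$. Mode $j$ recurs every $2^{j+1}$ steps. In mode $0$, a pulled follower sends $\rnd(X)$ and keeps its state. In mode $j\ge1$, it adds
\[
\xi=\rnd\big(-N\log(1-w_jX)/c_j\big)\in\{0,\dots,N\}
\]
to its state modulo $N$ and sends the carry bit. We give this pull the score $g=-c_j\xi/N-c_j^2/(8N^2)$. Scores are bounded uniformly in $j$. Given the past, Hoeffding's lemma gives $\E e^g\le1-w_j\mu_k$, and
\[
\E g-\log(1-w_j\mu_1)=\Gamma_{k,j}:=H_{\nu_k,\mu_1}(w_j)-c_j^2/(8N^2).
\]
A \emph{run} is a sequence of successive pulls of one arm that all have the same mode; other arms may be pulled in between. In a mode $j\ge1$, the carry bits determine the total score of a run to within $c$.

Let $\Gamma_k=\sup_j\Gamma_{k,j}$ for $k\ge2$. Taking $w_j$ small shows that $\Gamma_k>0$ on every instance. On $\mathcal I_\rho$, for large $m$, Proposition \ref{propBet} and continuity in $w$ give
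\[
\Gamma_k\ge(1-12\rho^2c^24^{-m})(1-2\rho4^{-m})\,\Kinf(\nu_k,\mu_1).
\]
It thus suffices to find an arm policy with $\limsup_n\E T_k(n)/\log n\le1/\Gamma_k$ on every instance.

\paragraph{Arm policy.}
The leader works in rounds $i=1,2,\dots$, each with four steps.
\begin{enumerate}
\item For each arm and each mode $0\le j\le1+\frac12\log_2i$, make a run of $i$ pulls, and pull another arm while waiting. This takes $O(i^{3/2})$ steps. Let $\hat k$ be the arm with the largest mode-$0$ average, and call that average $\hat\mu$. For each $k$, let $j_k\ge1$ maximize, among the modes tried, the estimated average score minus $\log(1-w_j\hat\mu)$.
\item Pull $\hat k$ for $2i^5$ steps. Let $\underline\mu$ be the average of the $i^5$ mode-$0$ bits minus $1/i$, truncated below at $0$.
\item For each $k\ne\hat k$ in turn, make a run of \emph{test pulls} in mode $j_k$, and pull $\hat k$ while waiting. Stop as soon as $k$ is cleared (defined below) or the run has length $i^4$. The run may be empty.
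\item If all $k\ne\hat k$ are cleared, pull $\hat k$ for $\lceil e^{i^3}\rceil$ steps.
\end{enumerate}
Let $S_k(\mu)$ be the sum of $g-\log(1-w\mu)$ over the test pulls of $k$ in all rounds so far, where $w$ is the parameter of the mode of each pull. In round $i$, the leader can compute a value $\hat S_k(\mu)\in[S_k(\mu)-2ci,S_k(\mu)]$. Arm $k$ is \emph{cleared} when $\hat S_k(\underline\mu)\ge i^3$.

\paragraph{Analysis.}
Constants below may depend on $m$, the instance, and $\eta$, but not on $n$.

Suppose that step 4 is executed with $\hat k\ne1$ in round $i$. Since $S_1$ is increasing in $\mu$, either $\underline\mu>\mu_{\hat k}$ or $S_1(\mu_1)$ has reached $i^3$. The process $e^{S_1(\mu_1)}$ is a supermartingale. By the inequalities of Hoeffding and Ville, this event has probability at most $2e^{-i^3}$. The expected number of suboptimal step-4 pulls by time $n$ is thus at most
\[
\sum_i2e^{-i^3}\min\{n,\lceil e^{i^3}\rceil\}=O\big((\log n)^{1/3}\big).
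\]

Fix $0<\eta<\min_{k\ge2}\Gamma_k/3$. Call a round \emph{good} if $\hat k=1$, $\underline\mu\ge\mu_1-\eta\theta$, and $\Gamma_{k,j_k}\ge\Gamma_k-\eta$ for all $k\ge2$. The maps $\mu\mapsto\log(1-w_j\mu)$ are $1/\theta$-Lipschitz on $[0,1]$, and each fixed mode is eventually tried in step 1. Hoeffding's inequality and a union bound over the modes tried show that round $i$ is bad with probability $e^{-\Omega(i)}$. So the last bad round $I$ has finite moments of all orders.

Center each test score by its conditional mean. Let $J$ be the last $s$ for which the first $s$ centered test scores of some arm sum to less than $-\eta s$. By Proposition \ref{propStandard}(a), $J$ also has finite moments of all orders. (We set $I$ or $J$ to $0$ if there is no such round or $s$.)

Rounds $1,\dots,I$ contain at most $I^5$ test pulls of each arm. In a round $i>I$, an arm $k\ge2$ with $s$ test pulls in total therefore has
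\[
\hat S_k(\underline\mu)\ge S_k(\mu_1)-\eta s-2ci\ge s(\Gamma_k-3\eta)-C(I^5+J+i).
\]
It is cleared once $s\ge s_{k,i}:=(i^3+C(I^5+J+i))/(\Gamma_k-3\eta)$. Consequently, it has at most $I^5+s_{k,i}+1$ test pulls through round $i$.

There is a random $I'>I$, bounded by a polynomial in $I$ and $J$, such that $s_{k,i}\le i^4$ for all $k\ge2$ and $i\ge I'$. Step 4 is executed in all such rounds. So at most $i^*=\max\{I',\lceil(\log n)^{1/3}\rceil\}$ rounds begin by time $n$.

Steps 1--3 of the first $I$ rounds take $O(I^6)$ time. In later rounds, arm $k\ge2$ is pulled only in step 1 and in its own tests. Hence
\[
\E T_k(n)\le\E s_{k,i^*}+O\big(\E I^6+\E(i^*)^{5/2}+(\log n)^{1/3}\big)\le\frac{(1+o(1))\log n}{\Gamma_k-3\eta}.
\]
Letting $\eta\to0$ completes the proof.

\section{Proof of Proposition \ref{propBet}}\label{appBet}

The function $h(\lambda)=\E\log(1+\lambda(\mu-X))$ is concave on $[0,1/(1-\mu)]$, with $h(0)=0$ and $h'(0)>0$. Let $\lambda^*>0$ be a maximizer. Set $\lambda=(1-2\rho\theta)\lambda^*$ and $w=\lambda/(1+\lambda\mu)$. By concavity, $H_{P,\mu}(w)=h(\lambda)\ge(1-2\rho\theta)\Kinf(P,\mu)$. Next,
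\[
1-w=\frac{1-\lambda(1-\mu)}{1+\lambda\mu}\ge2\rho\theta(1-\mu)\ge\theta .
\]
Finally, $h'(\lambda)\ge0$, and for $v\in[0,\lambda]$,
\[
-h''(v)=\E\frac{(\mu-X)^2}{(1+v(\mu-X))^2}\ge\frac{\mathrm{Var}(X)}{(1+\lambda\mu)^2}.
\]
Thus $h(\lambda)=\lambda h'(\lambda)-\int_0^\lambda vh''(v)\,dv\ge w^2\,\mathrm{Var}(X)/2$. Among densities bounded by $\rho$, the variance is smallest for the uniform density on an interval of length $1/\rho$. So $\mathrm{Var}(X)\ge1/(12\rho^2)$, and the second inequality follows.

\section{Proof of Proposition \ref{propFeatures}}\label{appFeatures}

All estimates in this appendix are uniform in $w\in(0,1)$. Let $L=\log(1/y_0)=(1+o(1))\log\ell$. The substitution $x(\tau)=1-e^{-\tau}$ maps $[0,L]$ onto $[0,1-y_0]$. Define
\[
F(\tau)=\frac{\log(1-wx(\tau))+wx(\tau)}{w^2},\qquad\text{so that}\quad F'(\tau)=-\frac{(1-e^{-\tau})e^{-\tau}}{1-w+we^{-\tau}} .
\]
The function $F$ is holomorphic for $|\mathrm{Im}\,\tau|<\pi$, and $F(0)=0$. If $\tau=a+\mathrm iv$ with $|v|\le\pi-1/L$, then
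\[
|1-w+we^{-\tau}|\ge(1-w+we^{-a})\cos(v/2)\ge\frac{\min\{1,e^{-a}\}}{\pi L}.
\]
On this strip we get $|F'(\tau)|\le2\pi Le^{2|a|}$, and integrating from $0$ gives
\begin{equation}\label{eqGrowth}
|F(\tau)|\le20Le^{3|a|}.
\end{equation}

We next make $F$ periodic while keeping it holomorphic. Let $p=L+2\sqrt L$ and $A=[-\sqrt L,L+\sqrt L)$. Let $\zeta$ be a centered Gaussian variable with variance $L/(8\ell)$ and density $\varphi$. The function $W(\tau)=\int_A\varphi(\tau-s)\,ds$ is entire, and $|W(a+\mathrm iv)|\le e^{4\pi^2\ell/L}W(a)$ for $|v|\le\pi$. For real $\tau$, define
\[
\tilde F(\tau)=\sum_{j\in\mathbb Z}W(\tau+jp)F(\tau+jp)=\E F(\tau+Jp),
\]
where $J$ is the unique integer with $\tau+\zeta+Jp\in A$. The function $\tilde F$ is continuous and has period $p$.

For $\tau\in[0,L]$, we have $J=0$ unless $|\zeta|\ge\sqrt L$, which has probability at most $2e^{-4\ell}$. In all cases $|\tau+Jp|\le p+|\zeta|$. By \eqref{eqGrowth} and the Cauchy--Schwarz inequality,
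\begin{equation}\label{eqPeriodic}
\sup_{\tau\in[0,L]}|\tilde F(\tau)-F(\tau)|\le40Le^{3p}\big(2e^{-4\ell}\,\E e^{6|\zeta|}\big)^{1/2}=e^{-2\ell+o(\ell)}.
\end{equation}

The Fourier coefficients of $\tilde F$ are $c_j=p^{-1}\int_\R W(\tau)F(\tau)e^{-2\pi\mathrm ij\tau/p}\,d\tau$. The Gaussian decay of $W$ lets us move the contour to $\mathrm{Im}\,\tau=-\mathrm{sign}(j)(\pi-1/L)$. With
\[
\beta=\frac{2\pi(\pi-1/L)}p=(1+o(1))\frac{2\pi^2}{\log\ell},
\]
this gives
\begin{equation}\label{eqFourier}
|c_j|\le e^{-\beta|j|}\cdot e^{4\pi^2\ell/L}\cdot20Le^{3p}\,\E e^{3|\zeta|}=e^{-\beta|j|+o(\ell)} .
\end{equation}
Truncating the Fourier series at $j_0=\lceil2\ell/\beta\rceil=O(\ell\log\ell)$ therefore changes $\tilde F$ by at most $e^{-2\ell+o(\ell)}$.

Now use $\log(1-wx)=-wx+w^2F(\tau)$ with $\tau=-\log(1-x)$, and take the following features:
\begin{itemize}
\item The functions $x$ and $1$, with coefficients $-w$ and $w^2c_0$. Each has $N_i=\lceil e^\ell\rceil$.
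\item For $1\le j\le j_0$, the functions $\cos(2\pi j\tau/p)$ and $\sin(2\pi j\tau/p)$, with coefficients $2w^2\,\mathrm{Re}\,c_j$ and $-2w^2\,\mathrm{Im}\,c_j$. Each has $N_i=\lceil e^{\ell-\beta j}\rceil$.
\end{itemize}
The first bound in \eqref{eqApprox} follows from \eqref{eqPeriodic} and the truncation estimate. The second follows because $|a_i(w)|/N_i\le we^{-\ell+o(\ell)}$ by \eqref{eqFourier}. Finally,
\[
\sum_i\log N_i\le2\sum_{j\ge1}\max\{\ell-\beta j,0\}+O(\ell+j_0)\le\frac{\ell^2}\beta+O(\ell\log\ell),
\]
which is \eqref{eqSize}.

\section{Existing results}

\begin{prop}[{\cite[Theorems 5 and 8]{ht10}}]\label{propDual}
If $P$ is a distribution on $[0,1]$ with mean below $\mu<1$, then
\[
\Kinf(P,\mu)=\max_{0\le\lambda\le1/(1-\mu)}\E_P\log(1+\lambda(\mu-X)).
\]
\end{prop}
The substitution $w=\lambda/(1+\lambda\mu)$ turns this into \eqref{eqDual}.

\begin{prop}[See, e.g., \cite{ls}]\label{propStandard}
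\leavevmode
\begin{enumerate}
\item[(a)] (Hoeffding, Azuma.) If $Z$ has mean zero and lies in an interval of length $a$, then $\E e^Z\le e^{a^2/8}$. A sum of $s$ martingale differences, each conditionally of this kind, exceeds $x>0$ with probability at most $e^{-2x^2/(sa^2)}$.
\item[(b)] (Ville.) A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.
\item[(c)] (Data processing.) For probability measures $\P,\P'$ and any event $\mathcal A$, we have $\KL(\P,\P')\ge\P(\mathcal A)\log(1/\P'(\mathcal A))-\log2$.
\end{enumerate}
\end{prop}

\end{document}
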